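\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\av}{\mathrm{av}}
\newcommand{\fix}{\mathrm{fix}}

\begin{document}
\title{Exact Measurement Bounds and Error Exponents for Compressed Sensing in Sensor Networks with Missing Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Joseph and Varshney gave a sufficient number of sensors for a subGaussian measurement matrix to retain the restricted isometry property, with probability $1-\epsilon$, when the network erases data. We determine the exact exponent of the failure probability when the sparsity $s$ and the ratio $N/s$ grow, where $N$ is the signal length. This yields the necessary and sufficient number of sensors, including the leading constant, whenever $\ln\epsilon^{-1}$ is proportional to $s\ln(N/s)$. We treat the star, tree and serial-star topologies under two criteria. The first averages over the matrix and the erasures, and our converse for it needs a mild tail condition. The second fixes a typical matrix and averages only over the erasures, and our result for it is exact for every i.i.d.\ subGaussian ensemble. The second criterion can require fewer sensors than the first by an arbitrarily large factor.
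\end{abstract}

\section{Introduction}
A sensor network based on compressed sensing (CS) acquires an $s$-sparse vector $x\in\mathbb R^N$ through the $m$ entries of $Ax$, one per sensor, possibly with noise. Its links lose packets, so the fusion center receives only the entries in a known random set $\cT$. In \cite{JV}, each link is an independent Bernoulli erasure channel, which delivers its packet with a given probability of observability. The three topologies studied there are instances of the following model.

\begin{defn}[Branch erasure model]\label{def:model}
The network has $R$ branches with $K$ sensors each, so that $m=RK$. Branch $r$ delivers the measurements in a random set $S_r\subseteq\{1,\ldots,K\}$. The sets $S_r$ are i.i.d.\ and independent of $A$, and their law $\pi$ satisfies $0<\pi(\emptyset)<1$. We write $\Gamma(x)=\E x^{|S_r|}$.
\end{defn}

Standard recovery guarantees require the matrix $A_\cT$ of delivered rows to have the restricted isometry property (RIP).

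\begin{defn}[Failure probabilities]
The restricted isometry constant (RIC) $\delta_s(B)$ is the maximum of $|\|Bx\|^2-1|$ over $s$-sparse unit vectors $x$. Given $\delta\in(0,1)$, let $\cF$ be the event that $\cT=\emptyset$ or $\delta_s(|\cT|^{-1/2}A_\cT)\ge\delta$.\footnote{The factor is printed as $|\cT|^{-1}$ in \cite{JV}. The concentration inequality used there corresponds to $|\cT|^{-1/2}$.} Define
\[
P_\av=\PP\{\cF\},\qquad P_\fix=\PP\{\cF\mid A\}.
\]
\end{defn}

The probability $P_\av$ is the one bounded in \cite{JV}. The random variable $P_\fix$ describes a network whose matrix is drawn once and then meets new erasures in every round. We ask: \emph{exactly how many sensors are needed to bring each of these probabilities below $\epsilon$?}

\subsection{Related literature}
Oversampling as a remedy for erasures in CS was proposed in \cite{Charb}. In our notation, Theorems 1--3 of \cite{JV} state that $P_\av\le\epsilon$ if
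\begin{equation}\label{eq:JV}
R\ge\frac43\cdot\frac{H_1+\ln\epsilon^{-1}}{-\ln\Gamma(e^{-C\delta^2})},\qquad H_1=s\ln\frac{eN}{s}+\frac72s+\ln2,
\end{equation}
where $C$ depends on the subGaussian parameter. No matching converse is given. Sufficient conditions under worst-case erasures appear in \cite{HX,Lu}.

Without erasures, upper bounds on Gaussian RICs are given in \cite{BCT,BT}, and asymptotics for fixed or slowly growing $s$ in \cite{CJL}. The closest exact result is due to Dong, Jiang, Pham and Yao \cite{DJPY}. For fixed $s$, they find the limit in probability of the RIC of a subGaussian matrix. In the Gaussian case, this gives the threshold $s\ln N/I$ on the number of rows, where
\begin{equation}\label{eq:I}
I=\tfrac12\left[\delta-\ln(1+\delta)\right].
\end{equation}
A threshold of this kind says when the failure probability vanishes. Finding the dependence on $\epsilon$ in \eqref{eq:JV} requires the rate at which it vanishes. To our knowledge, that rate has not been determined.

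We use several known ideas. Fractional moments come from Gallager's random coding and expurgated bounds \cite{Gal}, and the distinction between average and typical codes is studied in \cite{BF}. Separating a few large coordinates from a spread-out remainder is central to the large deviations of subGaussian Wigner matrices \cite{AGH,CDG}. Our covering lemma combines the second moment method for mutual covering \cite{EV} with Han's inequality \cite{Han}. Entropy conditions on all subsets of columns also appear, for fixed $s$, in \cite{DJPY}.

\subsection{Our contributions}
\begin{itemize}
\item \emph{Star topology:} Theorem~\ref{thm:main} gives the exponents of $P_\av$ and $P_\fix$ for any star of independent branches. Corollary~\ref{cor:main} replaces \eqref{eq:JV} with a necessary and sufficient condition. Proposition~\ref{prop:gain} shows that the gap between the two criteria is unbounded.
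\item \emph{Tree topology:} We obtain the exact number of relays. We also show that, with enough sensors per relay, this number need not grow with $s$ or $N$, although \eqref{eq:JV} does.
\item \emph{Serial-star topology:} We obtain the exact number of branches.
\end{itemize}

\textbf{Notation:} $\|\cdot\|$ is the $\ell_2$ norm. For $z\in\mathbb R^m$, $z_{[r]}\in\mathbb R^K$ is the block of branch $r$. The operator $\E_X$ averages over $X$ alone. The abbreviation w.h.p.\ means with probability tending to one.

\section{Star Topology}
The ordinary star has $K=1$, $m=R$ and $\Gamma(x)=1-p+px$, with $0<p<1$. We state the results for a star whose branches have any law $\pi$, so that they also apply in the next two sections.

\begin{defn}[Entry distribution]
The entries of $A$ are i.i.d.\ copies of a subGaussian variable $\xi$ with mean zero and unit variance. Let $c\ge1/2$ be the least number such that $\E e^{t\xi}\le e^{ct^2}$ for all real $t$, and let
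\[
c_\infty=\inf\{t>0:\E e^{\xi^2/(4t)}<\infty\}.
\]
We call $\xi$ \emph{regular} if $c_\infty=0$, or if $t^{-2}\ln\PP\{\xi>t\}$ and $t^{-2}\ln\PP\{\xi<-t\}$ both tend to $-1/(4c_\infty)$ as $t\to\infty$.
\end{defn}
Bounded laws, Gaussian and sparse Gaussian laws, and finite Gaussian mixtures are regular.

For a sign $\nu\in\{+1,-1\}$ and $z\in\mathbb R^K$, put
\[
f(S,z)=\sum_{i\in S}\left[\nu(z_i^2-1)-\delta\right].
\]
Then $\cF$ occurs if and only if $\sum_rf(S_r,(Ax)_{[r]})\ge0$ for some $\nu$ and some $s$-sparse unit vector $x$.

Let $b\in\ell_2$ satisfy $\|b\|\le1$, and set $\rho=\sqrt{1-\|b\|^2}$. Take independent $S\sim\pi$, a standard Gaussian vector $G\in\mathbb R^K$, and a vector $V\in\mathbb R^K$ with i.i.d.\ coordinates distributed as $\sum_jb_j\xi_j$, where the $\xi_j$ are independent copies of $\xi$. With $w=\exp(\lambda f(S,V+\rho G))$, define
\begin{align}
E_\av(b,\nu,\theta,\lambda)&=-\ln\E_{V,S}\big(\E_Gw^{1/\theta}\big)^\theta,\qquad 0<\theta\le1,\label{eq:Eav}\\
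E_\fix(b,\nu,\theta,\lambda)&=\begin{cases}
-\E_V\ln\E_S\big(\E_Gw^{1/\theta}\big)^\theta,&0<\theta\le1,\\
-\theta\,\E_V\ln\E_G\big(\E_Sw\big)^{1/\theta},&\theta\ge1.
\end{cases}\label{eq:Efix}
\end{align}
Let $*$ denote either criterion, and set $c_\av=c_\infty$ and $c_\fix=0$. A pair $(\theta,\lambda)$ is \emph{admissible} if $\lambda\ge0$, $\theta$ lies in the range shown above, and, when $\nu=+1$,
\begin{equation}\label{eq:adm}
4\lambda\left(c_*\|b\|^2+c\rho^2/\theta\right)<1.
\end{equation}
Finally, for $\alpha>0$, let
\[
\cE_*(\alpha;b,\nu)=\sup_{(\theta,\lambda)\text{ admissible}}\left[E_*(b,\nu,\theta,\lambda)-\theta\alpha\right],\qquad
\cE_*(\alpha)=\inf_{b,\nu}\cE_*(\alpha;b,\nu).
\]
These numbers lie in $[0,-\ln\pi(\emptyset)]$, because $w=1$ when $\lambda=0$ or $S=\emptyset$. Here $b$ represents the few large coordinates of a vector that violates the RIP, and $\rho G$ is the contribution of its other coordinates. Condition \eqref{eq:adm} accounts for violations caused by a vanishing fraction of the rows.

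\begin{theorem}\label{thm:main}
Fix $K$, $\pi$, $\delta$ and the law of $\xi$. Put $H=s\ln(N/s)$, and let $s\to\infty$, $N/s\to\infty$ and $H/R\to\alpha\in(0,\infty)$.
\begin{enumerate}
\item[(i)] We have $\liminf\,(-R^{-1}\ln P_\av)\ge\cE_\av(\alpha)$. If $\xi$ is regular or $c=1/2$, then $-R^{-1}\ln P_\av\to\cE_\av(\alpha)$.
\item[(ii)] For every subGaussian $\xi$, we have $-R^{-1}\ln P_\fix\to\cE_\fix(\alpha)$ in probability.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Sparse signal recovery guarantees}
\begin{cor}\label{cor:main}
Fix $\kappa>0$, let $\epsilon=e^{-\kappa H}$, and define
\begin{equation}\label{eq:beta}
\beta_*=\sup_{b,\nu}\ \inf_{\theta,\lambda}\ \frac{\theta H+\ln\epsilon^{-1}}{E_*(b,\nu,\theta,\lambda)},
\end{equation}
where the infimum is over admissible pairs with $E_*>0$. The ratio $\beta_*/H$ does not depend on $s$ or $N$. Let $s\to\infty$, $N/s\to\infty$ and $R/H\to r\in(0,\infty)$.
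\begin{enumerate}
\item[(i)] If $r>\beta_\av/H$, then eventually $P_\av<\epsilon$. If $r<\beta_\av/H$, and $\xi$ is regular or $c=1/2$, then eventually $P_\av>\epsilon$.
\item[(ii)] If $r>\beta_\fix/H$, then $P_\fix<\epsilon$ w.h.p. If $r<\beta_\fix/H$, then $P_\fix>\epsilon$ w.h.p.
\end{enumerate}
\end{cor}
\begin{proof}
By Theorem~\ref{thm:main}, it suffices to compare $\kappa$ with $r\cE_*(1/r)=\inf_{b,\nu}\sup_{\theta,\lambda}(rE_*-\theta)$. If $r>r'>\beta_*/H$, every $(b,\nu)$ has a pair with $r'E_*-\theta\ge\kappa$. That pair satisfies $rE_*-\theta\ge\kappa r/r'>\kappa$. If $r<r'<\beta_*/H$, some $(b,\nu)$ has $r'E_*-\theta\le\kappa$ for all admissible pairs. These pairs satisfy $rE_*-\theta\le\kappa r/r'<\kappa$.
\end{proof}

Any RIP-based recovery theorem can now be applied. For example, basis pursuit recovers every $s$-sparse vector stably and robustly when $\delta_{2s}<4/\sqrt{41}$ \cite[Theorem 6.12]{FR}. Thus Corollary~\ref{cor:main}, with order $2s$ and $\delta=4/\sqrt{41}$, gives a sufficient number of sensors for basis pursuit. Our converse statements concern the RIP itself. They do not exclude recovery from fewer measurements.

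\subsection{Special cases}
\begin{prop}\label{prop:explicit}
\begin{enumerate}
\item[(i)] Suppose $c=1/2$, as for Gaussian, Rademacher and uniform entries. Then $(b,\nu)=(0,+1)$ attains the infimum defining $\cE_\av$, and, with $I$ as in \eqref{eq:I},
\begin{equation}\label{eq:explicit}
\cE_\av(\alpha)=\max_{0\le\theta\le1}\left[-\ln\Gamma(e^{-\theta I})-\theta\alpha\right],\qquad
\beta_\av=\min_{0<\theta\le1}\frac{\theta H+\ln\epsilon^{-1}}{-\ln\Gamma(e^{-\theta I})}.
\end{equation}
\item[(ii)] For Gaussian entries, it suffices to take $b=0$ in $\cE_\fix$ and $\beta_\fix$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}

For the ordinary Gaussian star, fixing the matrix therefore adds the range $\theta>1$ to the minimization, with denominator
\begin{equation}\label{eq:starfix}
E_\fix(0,\nu,\theta,\lambda)=-\theta\ln\E\left(1-p+p\,e^{\lambda[\nu(G^2-1)-\delta]}\right)^{1/\theta}.
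\end{equation}
Formulas \eqref{eq:explicit} and \eqref{eq:starfix} resemble Gallager's random coding and expurgated exponents, respectively. In the present problem they are exact for every $\alpha$.

\subsection{Dependence on parameters}
\begin{prop}\label{prop:gain}
Consider the ordinary star.
\begin{enumerate}
\item[(i)] For Gaussian entries, $\liminf_{p\to1}\beta_\av/\beta_\fix\ge1+\kappa$.
\item[(ii)] For every entry law and every $\alpha$, $\cE_\fix(\alpha)\le\PP\{\xi\ne0\}\ln\frac1{1-p}$.
\end{enumerate}
\end{prop}
\begin{proof}
See Appendix~\ref{app:props}.
\end{proof}
Since $\kappa$ is arbitrary, the gain in (i) is unbounded. When the links are good, $P_\av$ is dominated by rare bad matrices, which a deployed network is unlikely to have drawn. Statement (ii) shows that the exponent is not universal: very sparse matrices have a small exponent however small $\alpha$ is.

\subsection{Comparison with existing work}
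The constant $C$ in \eqref{eq:JV} comes from a concentration inequality that also covers Gaussian entries, so $C\delta^2\le I$ by Cram\'er's theorem. When $c=1/2$, taking $\theta=1$ in \eqref{eq:explicit} shows that the bound \eqref{eq:JV} is at least $\frac43\beta_\av$. Its ratio to $\beta_\fix$ is unbounded by Proposition~\ref{prop:gain}.

The parameter $\theta$ also gives an elementary improvement at finite size.

\begin{prop}\label{prop:finite}
Let the entries of $A$ be independent, with mean zero, unit variance and subGaussian parameter $c$. With $C$ as in \eqref{eq:JV}, put $I_1=\frac34C\delta^2$. Then $P_\av\le\epsilon$ if, for some $\theta\in(0,1]$,
\[
R\ge\frac{\theta H_1+\ln\epsilon^{-1}}{-\ln\Gamma(e^{-\theta I_1})}.
\]
Condition \eqref{eq:JV} implies this condition with $\theta=1$.
\end{prop}
\begin{proof}
By \cite[Lemma 9.8 and Theorem 9.11]{FR}, $\PP\{\cF\mid\cT\}\le e^{H_1-I_1|\cT|}$. Since $\min\{1,x\}\le x^\theta$, we get $P_\av\le e^{\theta H_1}\Gamma(e^{-\theta I_1})^R$. The last assertion follows from Jensen's inequality $\Gamma(x^{3/4})\le\Gamma(x)^{3/4}$.
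\end{proof}

\section{Tree Topology}
In a tree, each of $R$ relays serves $K$ sensors. A sensor reaches its relay with probability $p$, and a relay reaches the fusion center with probability $q$, where $0<pq<1$. Write $w_i=\exp(\lambda[\nu(z_i^2-1)-\delta])$ with $z=V+\rho G$. Then
\[
\Gamma(x)=1-q+q(1-p+px)^K,\qquad \E_Sw=1-q+q\prod_{i=1}^K(1-p+pw_i).
\]

\begin{cor}
For fixed $K$, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for the tree. If $c=1/2$, the critical number of relays is
\[
\beta_\av=\min_{0<\theta\le1}\frac{\theta H+\ln\epsilon^{-1}}{-\ln\left[1-q+q(1-p+pe^{-\theta I})^K\right]}.
\]
Moreover, for all $K,s,N$ and $\epsilon\in(0,1)$, we have $P_\av\le\epsilon$ if
\begin{equation}\label{eq:tree}
R\ge\frac{4H_1}{pqKI_1}+\frac{4\ln\epsilon^{-1}}{q\min\{1,pK,pKI_1\}}.
\end{equation}
\end{cor}
\begin{proof}
The tree satisfies Definition~\ref{def:model}, so only \eqref{eq:tree} needs proof. Let $t=\min\{I_1,1,1/(pK)\}$. Since $1-e^{-x}\ge x/2$ on $[0,1]$,
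\[
-\ln\Gamma(e^{-t})\ge q(1-e^{-pKt/2})\ge pqKt/4.
\]
Now apply Proposition~\ref{prop:finite} with $\theta=t/I_1$.
\end{proof}

For $q<1$, the bound \eqref{eq:JV} exceeds $H_1/\ln\frac1{1-q}$ for every $K$. By \eqref{eq:tree}, $4(1+\ln\epsilon^{-1})/q$ relays suffice once $K$ is large enough.

\section{Serial-Star Topology}
Here each branch is a chain of $K$ sensors whose links work with probability $p\in(0,1)$. Number the sensors outward from the fusion center. The delivered sensors are those before the first failed link, so
\[
\Gamma(x)=\frac{1-p+p(1-x)(px)^K}{1-px},\qquad
\E_Sw=(1-p)\sum_{j=0}^{K-1}p^j\prod_{i\le j}w_i+p^K\prod_{i\le K}w_i.
\]

\begin{cor}
For fixed $K$, Theorem~\ref{thm:main} and Corollary~\ref{cor:main} hold for the serial-star network. If $c=1/2$, the critical number of branches $\beta_\av$ is given by \eqref{eq:explicit} with the above $\Gamma$.
\end{cor}
\begin{proof}
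The chains are independent and $\pi(\emptyset)=1-p$, so Definition~\ref{def:model} applies.
\end{proof}

\section{Conclusion}
We determined the exact tradeoff between the number of sensors, the sparsity and the probability that the RIP fails under erasures, both on average and for a typical fixed matrix. The exact results assume identically distributed entries, $s\to\infty$ and $s=o(N)$. For irregular laws with $c>1/2$, we proved only sufficiency under the averaged criterion. The exponents for bounded $s$ and for $s$ proportional to $N$ are not addressed here.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Throughout, $s=o(R)$, $\binom Ns=e^{\alpha R+o(R)}$ and $\ell=\lceil\sqrt s\rceil$. From now on, $C$ denotes constants independent of $R$. We use the inequalities of Hoeffding, Bennett, Bernstein and McDiarmid in their standard forms \cite{BLM}.

\subsection{Toolbox}
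\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item[(a)] If $\E e^{tZ}\le Ce^{\tau t^2}$ for all $t$, $\lambda\ge0$ and $4\lambda\tau<1$, then for all real $v$,
\[
\E e^{\lambda(v+Z)^2}\le C(1-4\lambda\tau)^{-1/2}\exp\frac{\lambda v^2}{1-4\lambda\tau}.
\]
For $Z=\sum_jy_j\xi_j$ one may take $C=1$ and $\tau=c\|y\|^2$. In particular, $c_\infty\le c$.
\item[(b)] If $u_R\to b$ in $\ell_2$ and $\tau>c_\infty\|b\|^2$, then $Z=\sum_ju_{R,j}\xi_j$ satisfies $\E e^{tZ}\le Ce^{\tau t^2}$ for all $t$ and all large $R$.
\item[(c)] For every $C_1$ there is $C_0$ such that, for large $R$, the event
\[
\mathcal B=\{\|Ax\|^2\le C_0R\|x\|^2\text{ for all $s$-sparse }x\}
\]
has probability at least $1-e^{-C_1R}$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (a), write $e^{\lambda z^2}=\E e^{\sqrt{2\lambda}\,zG_1}$ with $G_1$ standard Gaussian, and integrate over $Z$ first.

For (b), let $c'>c_\infty$. The inequality $t\xi\le\xi^2/(4c')+c't^2$ gives $\E e^{t\xi}\le Ce^{c't^2}$. Use this bound for $j\le j_0$ and the bound $e^{ct^2}$ for $j>j_0$, with $j_0$ large and fixed and $c'$ close to $c_\infty$.

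For (c), an $m\times s$ submatrix has norm at most $C(\sqrt m+\sqrt s+t)$ with probability at least $1-2e^{-t^2}$ \cite[Theorem 4.4.5]{Ver}. Take a union bound over the supports.
\end{proof}

The next lemma describes which empirical averages can be produced by choosing one column from each of $s$ groups of $M$ columns.

\begin{lemma}[Covering]\label{lem:cover}
Let $s=o(R)$, and let $r$ range over at most $R$ indices. Let $\omega_r$ be independent random elements. Independently of them, let $X_{r,l,i}\in\mathbb R^K$, $l\le s$, $i\le M$, be i.i.d. For $j\in\{1,\ldots,M\}^s$, put $Y_r(j)=s^{-1/2}\sum_lX_{r,l,j_l}$.

Let $h_r>0$ and $\phi_r\in\mathbb R^2$ be functions of $(\omega_r,Y_r(j))$ such that $|\ln h_r|\le C$, $\|\phi_r\|\le C$ and $\E[h_r\mid\omega_r]=1$. If $\sum_r\E[h_r\ln h_r]\le s\ln M$, then for each $\eta>0$, w.h.p.,
\[
\Delta:=\min_j\Big\|\sum_r\phi_r(\omega_r,Y_r(j))-\sum_r\E[h_r\phi_r]\Big\|\le\eta R.
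\]
\end{lemma}
\begin{proof}
Let $\PP_j$ have density $W(j)=\prod_rh_r(\omega_r,Y_r(j))$. Different indices $r$ remain independent under $\PP_j$. For $J\subseteq\{1,\ldots,s\}$, define
\[
h_{r,J}(j)=\E\left[h_r(\omega_r,Y_r(j))\mid\omega_r,(X_{r,l,j_l})_{l\in J}\right].
\]
The mean of $\ln h_{r,J}(j)$ under $\PP_j$ depends on $J$ only through $i=|J|$; call it $D_{r,i}$. It is the relative entropy of $i$ summands, given $\omega_r$, with respect to their original product law.

By the chain rule, $D_{r,i+1}-D_{r,i}$ is the conditional relative entropy of one summand given $\omega_r$ and $i$ others. The summands are exchangeable, and conditioning increases relative entropy with respect to a fixed law. Hence these increments are nondecreasing. Since $D_{r,0}=0$,
\[
\sum_rD_{r,i}\le\frac is\sum_rD_{r,s}\le i\ln M.
\]

Fix $\gamma>0$. Call $j$ \emph{good} if the norm in the definition of $\Delta$ is at most $\eta R/2$ and
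\[
\prod_rh_{r,J}(j)\le M^{|J|}e^{\gamma R}\quad\text{for every }J.
\]
Hoeffding's inequality and a union bound over $2^s=e^{o(R)}$ sets give $\PP_j\{j\text{ good}\}\to1$. Thus $Z=M^{-s}\sum_jW(j)1\{j\text{ good}\}$ has mean tending to one.

If $j$ and $j'$ agree exactly on $J$, integrating out the summands used only by $j'$ gives
\[
\E\left[W(j)1\{j\text{ good}\}W(j')\right]=\E\Big[W(j)1\{j\text{ good}\}\prod_rh_{r,J}(j)\Big]\le M^{|J|}e^{\gamma R}.
\]
Such pairs form a fraction at most $M^{-|J|}$ of all pairs. Therefore $\E Z^2\le2^se^{\gamma R}$, and
\[
\PP\{\Delta\le\eta R/2\}\ge(\E Z)^2/\E Z^2\ge e^{-\gamma R-o(R)}.
\]
As $\gamma$ is arbitrary, this probability is $e^{-o(R)}$. Changing all the data with one index $r$ changes $\Delta$ by at most $2C$. McDiarmid's inequality now forces $\E\Delta\le\eta R/2+o(R)$, and a second application gives $\Delta\le\eta R$ w.h.p.
\end{proof}

\begin{lemma}\label{lem:boundary}
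The infimum defining $\cE_*(\alpha)$ may be restricted to $\|b\|<1$.
\end{lemma}
\begin{proof}
Let $\|b\|=1$, and let $V$ correspond to $b$. Then $E_*(b,\nu,\theta,\lambda)=:e(\lambda)$ does not depend on $\theta$. So $\cE_*(\alpha;b,\nu)$ is the supremum of $e(\lambda)$ over $\lambda\ge0$, subject to $4\lambda c_*<1$ if $\nu=+1$.

Consider $b'=\sqrt{1-\rho^2}\,b$ for small $\rho>0$, and a pair $(\theta,\lambda)$ admissible for $b'$. Put
\[
t=\sqrt{1-\rho^2/(1+\nu\delta)},\qquad\zeta=\big(t-\sqrt{1-\rho^2}\big)/\rho=O(\rho).
\]
Shifting $G$ by $\zeta V$ turns $\sqrt{1-\rho^2}\,V+\rho G$ into $tV+\rho G$, and $\E_Gf(S,tV+\rho G)=t^2f(S,V)$. The shift has relative entropy $\zeta^2V_i^2/2$ in coordinate $i$. Apply the inequality $\ln\E_Pe^X\ge\E_QX-D(Q\|P)$ to the weight $w$ associated with $b'$. This gives
\begin{align*}
\theta\ln\E_Gw^{1/\theta}&\ge\lambda t^2f(S,V)-\tfrac12\theta\zeta^2\textstyle\sum_{i\in S}V_i^2,\\
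\theta\ln\E_G(\E_Sw)^{1/\theta}&\ge\ln\E_Se^{\lambda t^2f(S,V)}-\tfrac12\theta\zeta^2\|V\|^2.
\end{align*}
The first line shifts only the coordinates in $S$. The second also uses the convexity of $X\mapsto\ln\E_Se^{X(S)}$. Hence $E_\fix(b',\nu,\theta,\lambda)\le e(\lambda t^2)+\theta\zeta^2K$.

Since $\sum_{i\in S}V_i^2\le\nu f(S,V)+2K$, we also have $E_\av(b',\nu,\theta,\lambda)\le e(\lambda')+\theta\zeta^2K$, where $\lambda'=\lambda t^2-\nu\theta\zeta^2/2$. If $\lambda'<0$, Jensen's inequality gives $e(\lambda')\le\lambda'\delta\,\E|S|\le0$. If $\lambda'\ge0$ and $\nu=+1$, then $4\lambda'c_\infty\le4\lambda c_\infty<1$, by \eqref{eq:adm}, $\theta\le1$ and $c_\infty\le c$.

Choosing $\rho$ with $\zeta^2K\le\alpha$ gives $\cE_*(\alpha;b',\nu)\le\cE_*(\alpha;b,\nu)$ under both criteria.
\end{proof}

\subsection{Upper bounds on the failure probabilities}
\emph{Step 1: A net.} Let $\eta=1/\ln(N/s)$. Split an $s$-sparse unit vector $x$ into its $\ell$ largest coordinates and the rest. Approximate each part by a point of an $\eta$-net of the unit ball of its coordinate subspace. In dimension $i$, such a net needs at most $(3/\eta)^i$ points. We obtain $u+y$, with $u\in\mathcal U$ and $y\in\mathcal Y_u$, where
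\[
|\mathcal U|\le\binom N\ell(3/\eta)^\ell=e^{o(R)},\qquad|\mathcal Y_u|\le\binom Ns(3/\eta)^s=e^{\alpha R+o(R)}.
\]
We retain only pairs that arise in this way. Their supports are disjoint, and
\[
\|y\|_\infty\le\ell^{-1/2}+\eta,\qquad\left|\|u\|^2+\|y\|^2-1\right|\le4\eta.
\]
Use Lemma~\ref{lem:basic}(c) with $C_1>-\ln\pi(\emptyset)$. On $\mathcal B$, replacing $x$ by $u+y$ changes $\|A_\cT x\|^2$ by at most $6\eta C_0R=o(R)$. So, on $\mathcal B$,
\begin{equation}\label{eq:union}
P_\fix\le\sum_{u,\nu}Q_{u,\nu},\qquad
Q_{u,\nu}=\PP\Big\{\max_{y\in\mathcal Y_u}\sum_rf\big(S_r,(A(u+y))_{[r]}\big)\ge-6\eta C_0R\ \Big|\ A\Big\}.
\end{equation}

Fix $\gamma>0$ and a criterion. We claim that any sequence of choices $(u,\nu)$, along any subsequence of $R$, has a further subsequence on which $Q=Q_{u,\nu}$ satisfies the corresponding bound
\begin{equation}\label{eq:claim}
\E Q\le e^{-R(\cE_\av(\alpha)-\gamma)},\qquad\text{or}\qquad
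\PP\left\{Q>e^{-R(\cE_\fix(\alpha)-\gamma)}\right\}\le e^{-\gamma'R}\ \text{ for some }\gamma'>0.
\end{equation}
Apply this claim to the choices that maximize the left-hand side. Since \eqref{eq:union} has $e^{o(R)}$ terms and $\gamma$ is arbitrary, both upper bounds follow.

\emph{Step 2: Passing to a limit.} Relabel the columns so that the entries of $u$ decrease in magnitude. On a subsequence, $\nu$ is constant and $u$ converges coordinatewise to some $b$ with $\|b\|\le1$. Let $u'$ retain the first $\ell'$ coordinates of $u$, where $\ell'\to\infty$ slowly enough that $u'\to b$ in $\ell_2$. Put $\mathcal Y=\mathcal Y_u+(u-u')$. Uniformly over $y\in\mathcal Y$, we have $\|y\|_\infty\to0$ and $\|y\|\to\rho$.

The vectors $v_r=(Au')_{[r]}$ are i.i.d., converge in law to $V$, and are independent of $Ay$ for $y\in\mathcal Y$. Choose an admissible pair such that $E_*=E_*(b,\nu,\theta,\lambda)$ satisfies $E_*-\theta\alpha\ge\cE_*(\alpha)-\gamma/4$.

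\emph{Step 3: Fractional moments.} Write $w(S,z)=e^{\lambda f(S,z)}$ and $Z_y=(Ay)_{[1]}$. Define
\[
\Psi_R(v)=\begin{cases}
\E_S\big(\max_{y\in\mathcal Y}\E_{Z_y}w(S,v+Z_y)^{1/\theta}\big)^\theta,&\theta\le1,\\
\big(\max_{y\in\mathcal Y}\E_{Z_y}[\E_Sw(S,v+Z_y)]^{1/\theta}\big)^\theta,&\theta>1.
\end{cases}
\]
Let $z_r(y)=v_r+(Ay)_{[r]}$. If $\theta\le1$, the indicator of the event defining $Q$ is at most
\[
e^{o(R)}\Big(\sum_y\prod_rw(S_r,z_r(y))^{1/\theta}\Big)^\theta,
\]
and we apply Jensen's inequality given all $v_r$ and $S_r$. If $\theta>1$, the union bound and Markov's inequality give $Q\le e^{o(R)}\sum_y\prod_r\E_Sw(S,z_r(y))$, and we use the subadditivity of $x^{1/\theta}$. In both cases, with $t=\min\{1,1/\theta\}$,
\begin{equation}\label{eq:frac}
\E\left[Q^t\mid v_1,\ldots,v_R\right]\le\Big(e^{\theta\alpha R+o(R)}\prod_r\Psi_R(v_r)\Big)^t.
\end{equation}

\emph{Step 4: The limit of $\Psi_R$.} Let $\Psi$ be defined like $\Psi_R$, with $\rho G$ in place of $Z_y$. By Lindeberg's theorem, $Z_y$ converges in law to $\rho G$ along every sequence $y\in\mathcal Y$.

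If $\nu=-1$, the integrands are bounded. If $\nu=+1$, they are at most $e^{\lambda\|v+Z_y\|^2/\theta}$, and $4\lambda c\rho^2/\theta<1$. Lemma~\ref{lem:basic}(a), applied with an exponent slightly above $\lambda/\theta$, shows that they are uniformly integrable for bounded $v$. Thus $\Psi_R\to\Psi$ locally uniformly, and $\Psi_R(v_1)\to\Psi(V)$ in law. The same lemma, with Jensen's inequality for the lower bound, gives
\begin{equation}\label{eq:growth}
|\ln\Psi_R(v)|\le C(1+\|v\|^2).
\end{equation}

\emph{Step 5: The fixed matrix.} By \eqref{eq:growth}, the i.i.d.\ variables $\ln\Psi_R(v_r)$ are uniformly subexponential. Their mean tends to $\E\ln\Psi(V)=-E_\fix$. By Bernstein's inequality, their sum is at most $R(-E_\fix+\gamma/4)$ outside an event of exponentially small probability. By \eqref{eq:frac} and Markov's inequality, $Q$ exceeds $e^{\gamma R/4}$ times the bracket in \eqref{eq:frac} with probability at most $e^{-t\gamma R/4}$. This proves the second bound in \eqref{eq:claim}.

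\emph{Step 6: The average.} Here $t=1$, so $\E Q\le e^{\theta\alpha R+o(R)}(\E\Psi_R(v_1))^R$. Since $\E\Psi(V)=e^{-E_\av}$, it remains to show that $\Psi_R(v_1)$ is uniformly integrable. It is bounded if $\nu=-1$. If $\nu=+1$, Lemma~\ref{lem:basic}(a) gives
\[
\Psi_R(v)\le Ce^{(\lambda'+o(1))\|v\|^2},\qquad\lambda'=\frac{\lambda}{1-4\lambda c\rho^2/\theta}.
\]
Condition \eqref{eq:adm} says that $4\lambda'c_\infty\|b\|^2<1$. Parts (a) and (b) of Lemma~\ref{lem:basic} therefore bound a moment of $\Psi_R(v_1)$ of order greater than one. This proves the first bound in \eqref{eq:claim}.

\subsection{Lower bounds on the failure probabilities}
Fix a criterion, a sign $\nu$, a vector $b$ with $\|b\|<1$, and a number $E'>\cE_*(\alpha;b,\nu)$. For the averaged criterion, assume that $\xi$ is regular or $b=0$. By Lemma~\ref{lem:boundary} and Proposition~\ref{prop:explicit}(i), it suffices to show that the failure exponent is at most $E'$. (Proposition~\ref{prop:explicit} is proved independently of the theorem.)

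Fix $L_0\ge2K$ and put $\tilde f=\max\{f,-L_0\}$. Let $\tilde\cF$ be the event that $\sum_r\tilde f(S_r,(Ax)_{[r]})\ge0$ for some $s$-sparse unit vector $x$. We first bound the probability of $\tilde\cF$, and remove the truncation in Step 7.

\emph{Step 1: Tilts of one branch.} A \emph{tilt} is a pair of positive functions $(a,h)$ with bounded continuous logarithms, of one of two types.
\begin{itemize}
\item Type I has $a=a(V,S)$ and $h=h(V,S,G)$, with $\E_Gh=1$. We require $\E_Sa=1$ for the fixed criterion, and $\E_{V,S}a=1$ for the averaged criterion.
\item Type II is allowed only for the fixed criterion. It has $h=h(V,G)$ and $a=a(V,S,G)$, with $\E_Gh=1$ and $\E_Sa=1$.
\end{itemize}
On a type I branch the erasures will be drawn before the violating vector is chosen. On a type II branch they will be drawn afterwards. Associate with each tilt the triple
\[
k=\E[ah\ln a]\ge0,\qquad d=\E[ah\ln h]\ge0,\qquad g=\E[ah\tilde f(S,V+\rho G)].
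\]
For every $\lambda\ge0$ and every $\theta$ in the range of \eqref{eq:Eav} or \eqref{eq:Efix},
\begin{equation}\label{eq:gibbs}
\inf_{\text{tilts}}(k+\theta d-\lambda g)\le E_*(b,\nu,\theta,\lambda),
\end{equation}
where the right-hand side may be $-\infty$.

To see this, let $w_L=\exp(\lambda\min\{\tilde f,L\})$. If $\theta\le1$, use type I with $h\propto w_L^{1/\theta}$ and $a\propto(\E_Gw_L^{1/\theta})^\theta$. If $\theta>1$, use type II with $a\propto w_L$ and $h\propto(\E_Sw_L)^{1/\theta}$. Substitution shows that $k+\theta d-\E[ah\ln w_L]$ equals $E_*$ computed with $w_L$ in place of $w$. Since $\ln w_L\le\lambda\tilde f$ and $\tilde f\ge f$, monotone convergence as $L\to\infty$ gives \eqref{eq:gibbs}.

\emph{Step 2: Choosing the tilts.} If $\nu=+1$, define
\[
\mathcal L=\Big\{(k,d,g):k\ge0,\ d>0,\ g<4\big(\|b\|\sqrt{c_*k}+\rho\sqrt{cd}\big)^2\Big\},
\]
and otherwise let $\mathcal L=\{0\}$. Let $\mathcal R=\{(k,-k,0):k\ge0\}$ for the averaged criterion, and $\mathcal R=\{0\}$ for the fixed one. Both sets are convex and invariant under positive scaling. Let $\mathcal C$ be the sum of $\mathcal L$, $\mathcal R$ and the convex hull of the triples of all tilts. We claim that $\mathcal C$ meets the open set $\{k<E',\ d<\alpha,\ g>0\}$.

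Otherwise, separation gives a nonzero vector $(t,\theta,\lambda)$ with nonnegative entries such that
\[
tk+\theta d-\lambda g\ge tE'+\theta\alpha\quad\text{on }\mathcal C.
\]
By scaling, this inequality holds for every tilt, and its left-hand side is nonnegative on $\mathcal L$ and on $\mathcal R$.

Suppose $t=0$. Tilts with $h=1$ and $a\to1\{S=\emptyset\}/\pi(\emptyset)$ have $d=0$ and $g\to0$, so $\theta=0$. Then $\lambda>0$, and every tilt has $g\le0$. Now fix $S_0\ne\emptyset$ with $\pi(S_0)>0$, and a ball on which $f(S_0,\cdot)$ exceeds a positive constant. Because $\rho>0$, the vector $V+\rho G$ lies in this ball with conditional probability at least $e^{-C(1+\|V\|^2)}$. Hence $E_*(b,\nu,1,\lambda')\to-\infty$ as $\lambda'\to\infty$. By \eqref{eq:gibbs}, some tilt has $g>0$, a contradiction.

We may thus take $t=1$. Nonnegativity on $\mathcal R$ gives $\theta\le1$ for the averaged criterion. If $\nu=+1$, nonnegativity on $\mathcal L$ gives
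\[
k+\theta d\ge4\lambda\big(\|b\|\sqrt{c_*k}+\rho\sqrt{cd}\big)^2\quad\text{for all }k,d\ge0.
\]
If $\theta=0$, this forces $\lambda=0$. If $\theta>0$, the choice $k=c_*\|b\|^2$, $d=c\rho^2/\theta^2$ gives \eqref{eq:adm} with weak inequality. So, for either sign, the pair $\theta'=(1-\eta)\theta+\eta$, $\lambda'=(1-\eta)\lambda$ is admissible for $0<\eta<1$. Since $k+d\ge0$ for tilts, \eqref{eq:gibbs} yields
\[
E_*(b,\nu,\theta',\lambda')-\theta'\alpha\ge(1-\eta)E'-\eta\alpha.
\]
For small $\eta$ this contradicts the choice of $E'$, which proves the claim.

We therefore have a finite mixture of tilts with mean triple $(k_0,d_0,g_0)$, a point $(k_1,d_1,g_1)\in\mathcal L$ and a point $(k_2,-k_2,0)\in\mathcal R$ such that
\begin{equation}\label{eq:budget}
k_0+k_1+k_2<E',\qquad d_0+d_1<\alpha+k_2,\qquad g_0+g_1>0.
\end{equation}
Replace $\tilde f$ in the definition of $g_0$ by the bounded function $\bar f=\min\{\tilde f,L_1\}$, with $L_1$ so large that \eqref{eq:budget} still holds.

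\emph{Step 3: Adding columns.} Let $N'=\lceil Ne^{k_2R/s}\rceil$. Suppose $\tilde\cF$ occurs for a matrix with $N'$ columns. A uniformly random set of $N$ columns contains a given violating support with probability at least
\[
\binom Ns\Big/\binom{N'}s\ge\Big(\frac{N-s}{N'}\Big)^s=e^{-k_2R-o(R)}.
\]
We may thus work with $N'$ columns at the cost of this factor. For the fixed criterion, $N'=N$ and nothing changes.

Put $u=(b_1,\ldots,b_\ell,0,\ldots,0)$, $s'=s-\ell$ and $\rho_R=\sqrt{1-\|u\|^2}\to\rho$. A \emph{candidate} is a vector obtained from $u$ by setting $s'$ coordinates beyond the first $\ell$ to $\rho_R/\sqrt{s'}$. Candidates are $s$-sparse unit vectors. We now construct a law $\mathbb Q$ for the matrix and the erasures under which some candidate witnesses $\tilde\cF$ w.h.p.

\emph{Step 4: A few heavy rows.} If $\nu=-1$, set $n=0$ and keep all columns $j>\ell$. If $\nu=+1$, choose $c'\in(0,c)$ and a truncation $b'$ of $b$ to finitely many initial coordinates such that
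\[
g_1<4\big(\|b'\|\sqrt{c_*k_1}+\rho\sqrt{c'd_1}\big)^2.
\]
Let $\Lambda^*$ be the Legendre transform of $t\mapsto\ln\E e^{t\xi}$. Some $\mu\ne0$ satisfies $\Lambda^*(\mu)<\mu^2/(4c')$, since otherwise $\E e^{t\xi}\le e^{c't^2}$ for all $t$. Put $n=\lfloor4c'd_1R/(\mu^2s)\rfloor$. Then $n\to\infty$ and $n=o(R)$.

In each of the first $n$ branches, condition on $S_r=S_0$ and call one fixed row of $S_0$ \emph{heavy}. This conditioning has probability $e^{-o(R)}$. Keep a column $j>\ell$ if $\operatorname{sgn}(\mu)\sum_{i\text{ heavy}}A_{ij}\ge n|\mu|$. By Cram\'er's theorem \cite[Corollary 2.2.19]{DZ}, this has probability $e^{-n(\Lambda^*(\mu)+o(1))}$, which is eventually at least $e^{-d_1R/s}$.

If $c_*k_1\|b'\|>0$, which is possible only for the averaged criterion, also condition on
\[
\operatorname{sgn}(\mu)\,b'_jA_{ij}\ge y\,(b'_j)^2\quad\text{for all heavy $i$ and all $j$},\qquad y=\sqrt{\frac{4c_\infty k_1R}{n\|b'\|^2}}.
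\]
As $y\to\infty$, regularity shows that this event has probability $e^{-k_1R+o(R)}$. This is the only use of regularity.

The unconditioned entries contribute a centered variable of variance at most one to $n^{-1/2}\sum_{i\text{ heavy}}(Au)_i$. So, w.h.p., every candidate $x$ built from kept columns satisfies
\[
\frac{\operatorname{sgn}(\mu)}{\sqrt n}\sum_{i\text{ heavy}}(Ax)_i\ge2\sqrt R\,\big(\|b'\|\sqrt{c_*k_1}+\rho\sqrt{c'd_1}-o(1)\big).
\]
The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:heavy}
\sum_{r\le n}\tilde f(S_r,(Ax)_{[r]})\ge\sum_{i\text{ heavy}}(Ax)_i^2-2Kn\ge g_1R.
\end{equation}
This is trivially true for $\nu=-1$ as well, since then $n=g_1=0$.

For either sign, let $M=\lfloor N'e^{-d_1R/s}/(4s)\rfloor$. The number of kept columns is binomial with mean at least $2sM$. So w.h.p.\ we can form $s'$ groups of $M$ kept columns, and
\begin{equation}\label{eq:entropy}
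s'\ln M=(\alpha+k_2-d_1+o(1))R.
\end{equation}
Everything in this step is independent of the branches $r>n$.

\emph{Step 5: The other branches.} Assign the tilts of the mixture to the branches $r>n$, in proportions that converge to their weights. Put $v_r=(Au)_{[r]}$.

On a type I branch, reweight the joint law of $S_r$ and the entries in the first $\ell$ columns by $a(v_r,S_r)/\E a(v_r,S_r)$, and set $\omega_r=(v_r,S_r)$. The denominator tends to one, and equals one for the fixed criterion. On a type II branch, set $\omega_r=v_r$ and do not draw $S_r$ yet.

Choosing one column from each group gives a candidate with $(Ax)_{[r]}=v_r+\rho_RY_r(j)$, in the notation of Lemma~\ref{lem:cover} with $s'$ in place of $s$. Let $h_r$ be the function $h$ of the tilt, with $Y_r(j)$ in place of $G$, divided by its conditional mean given $\omega_r$. On a type I branch, let
\[
\phi_r=\big(\bar f(S_r,v_r+\rho_RY_r(j)),\ \ln a\big).
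\]
On a type II branch, let $\phi_r$ be the mean of the same pair when $S_r$ has law $a(v_r,\cdot,Y_r(j))\pi$.

There are finitely many tilts, and all the functions involved are bounded and continuous. The central limit theorem and the convergence of $v_r$ to $V$ therefore give
\[
\sum_{r>n}\E[h_r\ln h_r]=d_0R+o(R),\qquad\sum_{r>n}\E[h_r\phi_r]=(g_0,k_0)R+o(R).
\]
By \eqref{eq:budget} and \eqref{eq:entropy}, Lemma~\ref{lem:cover} applies. Fix $\eta>0$ and select the first $j$ that attains $\Delta$, with corresponding candidate $x$. Then draw the type II sets $S_r$ independently with laws $a(v_r,\cdot,Y_r(j))\pi$. (If too few columns were kept, draw them from $\pi$.) This defines $\mathbb Q$. By Lemma~\ref{lem:cover} and Hoeffding's inequality, w.h.p.\ under $\mathbb Q$,
\begin{equation}\label{eq:bulk}
\sum_{r>n}\tilde f(S_r,(Ax)_{[r]})\ge(g_0-3\eta)R,\qquad\sum_{r>n}\ln a_r\le(k_0+3\eta)R,
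\end{equation}
where $a_r$ is the realized value of $a$ on branch $r$.

\emph{Step 6: Changing the measure back.} Take $\eta$ small compared with the gaps in \eqref{eq:budget}. When enough columns are kept, $d\mathbb Q/d\PP\le e^{k_1R+o(R)}\prod_{r>n}a_r$. By \eqref{eq:heavy} and \eqref{eq:bulk}, the event
\[
\tilde\cF\cap\left\{d\mathbb Q/d\PP\le e^{(k_0+k_1+4\eta)R}\right\}
\]
has $\mathbb Q$-probability tending to one. For the averaged criterion, this and Step 3 give $\PP\{\tilde\cF\}\ge e^{-E'R}$ for the original matrix and all large $R$.

For the fixed criterion, only the conditional law of the erasures given $A$ was changed. So $A$ has the same law under $\PP$ and $\mathbb Q$, and $d\mathbb Q/d\PP$ is also the conditional density given $A$. By Markov's inequality, w.h.p.\ over $A$, the event above has conditional $\mathbb Q$-probability at least $1/2$. Hence $\PP\{\tilde\cF\mid A\}\ge e^{-E'R}$ w.h.p.

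\emph{Step 7: Removing the truncation.} If $\nu=+1$, then $\tilde f=f$ and $\tilde\cF\subseteq\cF$. If $\nu=-1$, use Lemma~\ref{lem:basic}(c) with $C_1=E'+1$, and suppose $\mathcal B$ holds.

Take an erasure pattern in $\tilde\cF$ with witness $x$. A branch with $f<-L_0$ has $\|(Ax)_{[r]}\|^2>L_0$, so there are at most $C_0R/L_0$ such branches. Replacing their sets $S_r$ by $\emptyset$ gives a pattern in $\cF$. Summing over the possible original patterns, we obtain
\[
\PP\{\tilde\cF\mid A\}\le P_\fix\sum_{i\le C_0R/L_0}\binom Ri\pi(\emptyset)^{-i}\le e^{\gamma(L_0)R}P_\fix,
\]
where $\gamma(L_0)\to0$ as $L_0\to\infty$. Since $\PP\{\mathcal B^c\}\le e^{-(E'+1)R}$, the exponent under either criterion is at most $E'+\gamma(L_0)$. Letting $L_0\to\infty$ completes the proof.\hfill\qed

\section{Proofs of Propositions~\ref{prop:explicit} and~\ref{prop:gain}}\label{app:props}
\subsection{Proof of Proposition~\ref{prop:explicit}}
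For (i), we use a Gaussian comparison in the spirit of \cite{Ach}. A coordinate $Z$ of $V+\rho G$ has unit variance and satisfies $\E e^{tZ}\le e^{t^2/2}$. Expanding at $t=0$ gives $\E Z^3=0$ and $\E Z^4\le3$. For $0\le\lambda<1/2$ and both signs,
\[
\ln\E e^{\lambda\nu(Z^2-1)}\le-\lambda-\tfrac12\ln(1-2\lambda)=\sum_{i\ge2}\frac{2^{i-1}\lambda^i}{i}.
\]
For $\nu=+1$, this is Lemma~\ref{lem:basic}(a). For $\nu=-1$, the variable $1-Z^2$ is centered, is at most one, and has variance at most two. Bennett's inequality then gives the smaller bound $2\sum_{i\ge2}\lambda^i/i!$.

At $\lambda_\delta=\delta/(2+2\delta)$, we obtain
\begin{equation}\label{eq:chernoff}
\E e^{\lambda_\delta[\nu(Z^2-1)-\delta]}\le e^{-I}.
\end{equation}
For $\theta\le1$, the pair $(\theta,\theta\lambda_\delta)$ is admissible for every $(b,\nu)$. By Jensen's inequality in $V$,
\[
E_\av(b,\nu,\theta,\theta\lambda_\delta)\ge-\ln\E_S\big(\E_{V,G}w^{1/\theta}\big)^\theta\ge-\ln\Gamma(e^{-\theta I}).
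\]
For $(b,\nu)=(0,+1)$, the variable $Z$ is Gaussian and $e^{-I}$ is the minimum over $\lambda$ of $\E e^{\lambda(Z^2-1-\delta)}$. So in that case the supremum of $E_\av$ over $\lambda$ equals $-\ln\Gamma(e^{-\theta I})$. This proves (i).

For (ii), $V+\rho G$ is standard Gaussian for every $b$. Jensen's inequality moves $\E_V$ inside the logarithm in \eqref{eq:Efix}, and also inside the power $\theta$ when $\theta\le1$. This gives $E_\fix(b,\nu,\theta,\lambda)\ge E_\fix(0,\nu,\theta,\lambda)$. Every pair admissible for $b=0$ is admissible for all $b$, and (ii) follows.\hfill\qed

\subsection{Proof of Proposition~\ref{prop:gain}}
For (i), $\Gamma(e^{-\theta I})\ge e^{-\theta I}$, so \eqref{eq:explicit} gives $\beta_\av/H\ge(1+\kappa)/I$. Now fix $\theta>1$ and take $\lambda=\theta\lambda_\delta$ in \eqref{eq:starfix}. By dominated convergence and \eqref{eq:chernoff}, the limit of \eqref{eq:starfix} as $p\to1$ is at least $\theta I$ for both signs. Hence $\limsup_{p\to1}\beta_\fix/H\le(\theta+\kappa)/(\theta I)$. Letting $\theta\to\infty$ proves (i).

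For (ii), take $b=(1,0,\ldots)$ and $\nu=-1$. Then $E_\fix=-\E\ln(1-p+pe^{\lambda(1-\delta-\xi^2)})$. The logarithm is nonnegative when $\xi=0$, and is always at least $\ln(1-p)$.\hfill\qed

\end{document}
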